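# Sampling Graphlets of Bounded-Degree Two-layer Networks: The Memory Cost of a Restricted Random Walk

Claude

*Autonomous unpublished manuscript*

**Abstract**—In many coupled networks one layer can be crawled, while the other shows only the neighbors of nodes that the crawler has reached. The known random walk estimators for this setting remember a few nodes and cover fourteen of the sixteen 3-node graphlets. In this paper, we determine how many steps and how much memory each graphlet of fixed size requires. We consider $n$-node networks of bounded degree in which every node belongs to both layers. An estimator watches $T$ steps of a reversible walk that it does not control and that mixes in $m$ steps. It keeps $S$ bits and may make $P$ passes. Each graphlet has an *order* $c$, read off from its crawlable edges. For $c\ge2$, at least logarithmic memory and $T\le n/\mathrm{poly}(m)$, the optimal error in its count per node is
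$$\min\Big\{1,\sqrt{(n/T)^{c-1}/\min(PS,T)}\Big\}$$
up to factors polynomial in $m$. The lower bound holds on every crawlable layer with linearly many induced copies of each crawlable component of the graphlet. The vector of $k$-node concentrations obeys the same law with $c=k-1$. Hence, if $m$, $S$ and $P$ are polylogarithmic, the two missing 3-node graphlets need $n/\mathrm{polylog}(n)$ steps. In contrast, a crawler that steers a walk with uniform stationary distribution by a random hash estimates them to constant error with $O(\log n)$ bits and $O(m\sqrt n)$ expected steps.

## I. Introduction

Graphlets are small connected induced subgraphs, and their frequencies summarize the local structure of a network. When a network is available only through an API, these frequencies are usually estimated by a random walk [2], [3]. Such an estimator looks at a short window of the walk, updates some counters and forgets the rest.

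Jiao, Xue, Chen and Xu [1] brought this approach to two-layer networks with unequal access. The *blue* layer can be walked. The *red* layer reveals the neighbors of a visited node, but the walk cannot follow them. Their estimators handle the fourteen 3-node graphlets that contain a blue edge, and their concentrations are normalized over these fourteen. The two purely red graphlets are left out, and graphlets with more nodes are left as an extension.

The omitted graphlets are visible to the walk. A red triangle is seen once the walk has visited two of its nodes, which takes about $\sqrt n$ steps if red triangles are common. But the two visits are far apart in time, and the estimator has to remember the first until the second occurs. The purpose of this paper is to find out what this memory costs, for every graphlet and every estimator.

**Challenges.** The first challenge is that an estimator need not store nodes. It may keep sketches, revisit its data in further passes, or extract a little information from each of many coincidences. A sharp bound must cover all these options at every accuracy.

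The second challenge is that the observations are dependent. Consecutive steps are correlated, nodes are revisited, and each red edge can be seen from both ends.

### A. Related work

**Graphlet Sampling with Unlimited Memory.** Klusowski and Wu [4] study motif counts when the neighborhoods of random nodes are observed. Hellweg and Sohler [5] and Peng and Wang [6] show that testing for a subgraph with $c$ source components takes $\Theta(n^{1-1/c})$ queries when edges can be followed in one direction only. The same exponent appears in our bounds when memory is unlimited, and we do not regard that case as our contribution.

**Samples versus Memory.** Crouch *et al.* [7] study frequency moments of independent samples under a memory limit. Diakonikolas *et al.* [8] give one-pass bounds for uniformity testing, a problem of pairwise collisions. Their tester stores a few samples and compares them with the rest, and our Algorithm 1 extends this idea. Dinur [9] and Lovett and Zhang [10] prove stream lower bounds by passing to communication problems. Recent tradeoffs concern clustering with random walk queries [11] and entropy estimation [12]. We know of no earlier bound that gives the joint dependence on steps, memory, passes and accuracy for coincidences of every order.

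**Graph Streams.** Space lower bounds for subgraph problems are known for edge streams [13], including streams in nearly random order [14]. In those models the whole graph passes by. Our estimator sees a vanishing fraction of it.

### B. Our Contributions

The following results assume bounded degrees and that every node belongs to both layers.

**Complete Tradeoff.** Theorems 1 and 2 determine the optimal error for each graphlet up to factors polynomial in the mixing time $m$, for $T\le n/\mathrm{poly}(m)$ and at least logarithmic memory. The lower bound holds on each blue layer that is rich in the blue components of the graphlet. For the whole concentration vector, no richness is needed (Corollary 1). When $m$ is polylogarithmic, the fourteen graphlets of [1] are exactly the 3-node graphlets that a walk with polylogarithmic memory and passes can estimate in $n^{1-\Omega(1)}$ steps.

**Lower Bound Method.** We show that a small-space algorithm has little correlation with a sparse polynomial of high degree in its random inputs. The proof combines the cut-and-paste property of protocols [15] with an $L^2$ form of the opposite-order conditioning used by Hadar *et al.* [16]. The signed weights that produce the polynomial are related to those in the estimator of [4]. The walk is reduced to independent samples by the splitting method [17], [18].

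**Power of Steering.** The lower bound fails if the crawler may choose its own moves. Theorem 3 uses Pollard's rho method [19], [20] and a random hash to estimate every graphlet of order two with logarithmic memory.

The rest of the paper is organized as follows. Section II defines the problem and Section III gives the estimator. Section IV presents the lower bound, Section V treats steering, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation

### A. Network Model

A two-layer network consists of a blue graph $\mathcal G_B$ and a red graph $\mathcal G_R$ on the same set $\mathcal V$ of $n$ nodes. Each graph has maximum degree at most $\Delta$. Node names have $O(\log n)$ bits.

The walk $X_1,X_2,\dots$ is a stationary reversible Markov chain that moves along blue edges or stays in place. Its transition matrix $Q$ depends only on $\mathcal G_B$, and its stationary distribution satisfies $1/(\Delta n)\le\pi(v)\le\Delta/n$. The simple random walk, its lazy version and the Metropolis walk are examples. Let $m$ be an integer such that
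$$|Q^m(u,v)/\pi(v)-1|\le n^{-3}\quad\text{for all }u,v .\tag{1}$$
For a lazy walk on an expander one can take $m=O(\log n)$. Since (1) forces $n\le(\Delta+1)^m$, we always have $\log n=O(m)$.

### B. Two-layer Graphlets

A $k$-node graphlet $H$ is a two-layer network on $k\ge2$ nodes whose two layers together are connected. Let $|C_H|$ be the number of node sets that induce a copy of $H$. We estimate the count per node and the concentration,
$$f_H=\frac{|C_H|}{n},\qquad d_H=\frac{|C_H|}{\sum_{H'}|C_{H'}|},$$
where the sum is over all $k$-node graphlets.

The *order* $c=c(H)$ is the number of connected components of the blue graph of $H$, minus one if some component is a single node. Thus $1\le c\le k-1$.

| Graphlet | Order |
|---|---|
| 3 nodes, at least one blue edge | 1 |
| 3 nodes, no blue edge | 2 |
| two disjoint blue edges joined by red edges | 2 |
| $k$ nodes, no blue edge | $k-1$ |

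We fix $k$ and $\Delta\ge k$, and take $n$ sufficiently large. The letters $C$ and $\kappa$ denote large and small positive constants. They depend only on $k$, $\Delta$ and the parameter $\alpha$ of Theorem 2, and may change from line to line.

### C. Two-layer Graphlet Sampling

The *view* at $v$ lists, by name, the blue and red neighbors of every node within blue distance $k$ of $v$. It costs $O(1)$ API calls. Let $D=O(1)$ bound both the number of names in a view and the number of views containing a given name.

A **$(T,S,P)$-estimator** reads the views at $X_1,\dots,X_T$ in order, and may read this same sequence $P$ times. It retains at most $S\ge1$ bits between consecutive views and between passes. It has a free clock and free read-only random bits. It knows $n$ and $m$ and can evaluate $\pi(X_t)$, which for the simple random walk means knowing the number of blue edges. It has *error* $\varepsilon$ if, on each admissible network, its output is within $\varepsilon$ of the target with probability at least $2/3$.

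The node-by-node algorithm of [1] fits this model with $P=1$ and $S=O(\log n)$, because its red samples do not affect the law of its blue trajectory. The model does not cover the variants in [1] that walk on edges or look two hops into the red layer.

All our bounds are expressed through
$$\varepsilon_1=\frac1{\sqrt T},\qquad \varepsilon_c=\sqrt{\frac{(n/T)^{c-1}}{\min(PS,T)}}\quad(c\ge2).\tag{2}$$

## III. Design of Sampling Algorithms

### A. Random Walk with Stored Seeds

If the blue graph of $H$ has an isolated node, fix one and call it $z$. The other blue components are the $c$ *pieces* of $H$. Since $H$ is connected, the pieces can be ordered as $H_1,\dots,H_c$ so that each $H_j$ with $j\ge2$ is joined to an earlier piece, either by a red edge or by a red path through $z$. Fix a root $r_j$ in $H_j$.

We use every $m$-th node of the walk as a sample and divide the samples into $c$ consecutive phases. Phase $j\ge2$ has $L_j=\lfloor T/(cm)\rfloor$ samples. Phase 1 has $L_1=\min(Ps,\lfloor T/(cm)\rfloor)$ samples, called *seeds*, where $s=\lfloor S/(C\log n)\rfloor$. If $c=1$ we take $L_1=\lfloor T/m\rfloor$ instead, and process each seed as it arrives.

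**Unbiased Estimator.** Let $w_j(v)$ be the number of phase-$j$ samples equal to $v$, divided by $L_j\pi(v)$. Define
$$\hat f_H=\frac1{n\,|\mathrm{Aut}(H)|}\sum_{\varphi}\prod_{j=1}^c w_j(\varphi(r_j)),\tag{3}$$
where $\varphi$ ranges over the induced embeddings of $H$ in the network. For independent samples from $\pi$, this is unbiased.

> **Algorithm 1: Random Walk with Stored Seeds (RWStore)**
>
> Divide the seeds into at most $P$ batches of size at most $s$. In each pass:
> 1. Store the views of the next batch of seeds, with their multiplicities.
> 2. For $j=2,\dots,c$, store a phase-$j$ sample if its view shares a name with a view stored in an earlier phase. Count repeated samples.
> 3. Add to (3) the terms whose $j$-th root was stored in phase $j$ for every $j$. Discard the stored views.

### B. Error Bound

**Theorem 1.** *In the model of Section II, let $T\le n$ and $S\ge C\log n$. For every graphlet $H$ of order $c$ there is a $(T,S,P)$-estimator of $f_H$ with error at most $Cm^{c/2}\varepsilon_c$.*

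The estimator is Algorithm 1, or the constant $0$ when $T<cm$. It does not need to know the blue layer. The proof is in Appendix A.

## IV. Sampling Budget Tradeoff

### A. Lower Bound

Call $\mathcal G_B$ *$\alpha$-rich for $H$* if it contains at least $\alpha n$ induced copies of each blue component of $H$. This is automatic, with $\alpha=1/2$, when those components are nodes or edges. Some such condition is needed, since otherwise $f_H\le C\alpha$ for every red layer.

**Theorem 2.** *In the model of Section II, let $H$ have order $c$. Fix any blue layer that is $\alpha$-rich for $H$, and any walk on it satisfying (1). Let $T\le n/m^C$. Every $(T,S,P)$-estimator of $f_H$ that works for all red layers of degree at most $\Delta$ has error at least*
$$\kappa\min\{1,\;m^{-C}\varepsilon_c\}.$$
*This holds even if the estimator knows the blue layer.*

**Corollary 1.** *Let $k\ge3$, $S\ge C\log n$ and $T\le n/m^C$. On every blue layer and walk as in Section II, the optimal worst-case error for the vector of all $k$-node concentrations, in the maximum norm, lies between $\kappa\min\{1,m^{-C}\varepsilon_{k-1}\}$ and $m^C\varepsilon_{k-1}$.*

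Suppose that $m$ is polylogarithmic and $c\ge2$. Up to polylogarithmic factors, and within the range of Theorem 2, a sufficiently small error $\varepsilon$ is achievable exactly when
$$\min(PS,T)\cdot T^{c-1}\gtrsim n^{c-1}/\varepsilon^2 .$$
With polylogarithmic memory and passes, constant accuracy takes $n/\mathrm{polylog}(n)$ steps. At the shortest possible length, $T\approx n^{1-1/c}$, a one-pass estimator needs about as many bits as the walk has steps. An extra pass is worth no more than an extra $S$ bits.

### B. Independent Probes

We derive Theorem 2 from a statement about independent samples.

There are $N$ *groups*, each consisting of some *items*. Group $i$ has a hidden state $\xi_i$ in a finite set. The states are independent with law $\mu_\theta=(1+\theta\chi)\mu_0$, where $\chi$ takes the values $\pm1$ and has mean zero under $\mu_0$. The *content* of an item is a function of the state of its group.

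A *probe* is drawn from a distribution $\nu$ on a finite set. It *touches* a set of items, determined by the probe, and shows their contents. The stream has $L$ slots, where $L$ is a power of two. Each slot contains an independent $\mathrm{Poisson}(\nu(\tau))$ number of copies of each probe $\tau$, in random order. So the stream is a sequence of $\mathrm{Poisson}(L)$ independent probes. For integers $c\ge1$ and $K\ge2$ we assume the following.

- **(A1)** Under $\mu_0$, the sign $\chi$ has conditional mean zero given the contents of any $c-1$ or fewer items of the group.
- **(A2)** Every probe touches at most $K$ items, and each group is touched with probability at most $K/N$.
- **(A3)** The expected number of groups in which $c-1$ independent probes jointly touch at least $c$ items is at most $K^cN^{1-c}$.

**Proposition 1.** *Assume (A1)–(A3), $p:=K^3L/N\le1/320$ and $0\le\theta\le1/2$. Put $M=\min(PS,L)$ if $c\ge2$, and $M=L$ if $c=1$. For any $P$-pass algorithm with $S$ bits of memory, the acceptance probabilities under $\mu_\theta$ and $\mu_0$ differ by at most*
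$$C\,\theta\,K\log^2(LK)\sqrt{Mp^{c-1}},$$
*where $C$ depends only on $c$.*

The proof first writes the derivative in $\theta$ as a correlation between the output and a polynomial in the probe arrivals. It then sorts the monomials by the time scale at which their arrivals separate. At a scale with $B$ blocks, we record the memory at every block boundary, which takes $PSB$ bits. A monomial of that scale needs two arrivals in neighboring blocks, which gains a factor $1/B$. The following lemma shows that these two factors cancel.

**Lemma 1.** *Let $V_{i,b}$, for $i\le N$ and $b\le B$, be independent discrete random variables, each with a distinguished value $\emptyset$. Write $V_i=(V_{i,b})_b$, let $\beta_i$ be its number of nonempty entries, and assume $\Pr(\beta_i=0)\ge1/2$. Player $b$ holds $(V_{i,b})_i$ and independent private randomness. Let $\Pi$ be the $s$-bit transcript of a blackboard protocol.*

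*Split the players into two teams, so that $V_i=(x_i,y_i)$. Let $G_i(V_i)$ be bounded, with $\mathbb E[G_i\mid x_i]=\mathbb E[G_i\mid y_i]=0$. Suppose that $n_{i,b}\ge0$ is a function of $V_{i,b}$ and that*
$$\mathbb E[\beta_iG_i^2\mid V_{i,b}]\le\Gamma n_{i,b}^2\quad\text{whenever }V_{i,b}\ne\emptyset .$$
*Then, for every $R\ge1$,*
$$\Big\|\mathbb E\Big[\sum_iG_i\,\Big|\,\Pi\Big]\Big\|_2^2\le576\,\Gamma\Big(sR^2+\sum_{i,b}\mathbb E\big[n_{i,b}^2\mathbf 1\{n_{i,b}>R\}\big]\Big).$$

Lemma 1 and Proposition 1 are proved in Appendices B and C.

### C. From the Walk to Independent Probes

A walk cannot simply be cut into independent segments. However, the dependence can be confined to stretches that avoid a given sparse set.

**Lemma 2.** *Let $Z\subseteq\mathcal V$ satisfy $\pi(Z)\le1/(32(m+1))$, and let $4(T+m)\le L\le n$. There is a distribution $\nu$ on blue walks of at most $Cm^2$ steps, called tours, with two properties.*

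1. *A random tour visits any node $v$ with probability at most $Cm^2\pi(v)$.*
2. *Draw $\mathrm{Poisson}(L)$ independent tours. Consecutive tours can be joined by paths that avoid $Z$ and are drawn independently given their endpoints, so that the $T$ nodes following the first $m$ are within total variation $2n^{-2}+e^{-m}$ of $(X_1,\dots,X_T)$.*

Appendix D proves Lemma 2, Theorem 2 and Corollary 1.

## V. Steering the Walk

A *steered crawler* chooses its own blue moves and may return to its starting node. It still cannot follow red edges. Like our estimators, it has free read-only random bits, which it uses as a random hash function.

**Theorem 3.** *In the network model of Section II, suppose that $\pi$ is uniform and that the crawler can compute the transition probabilities from its view. Let $H$ have order two, and let $n^{-1/4}\le\varepsilon\le1$. A steered crawler can estimate $f_H$ with error $\varepsilon$, using $O(\log n)$ bits and $O(m\sqrt n/\varepsilon^2)$ steps in expectation.*

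The crawler hashes a name from its current view and uses the hash as the randomness for its next walk. When two views yield the same name, the crawl enters a cycle, which can be detected without storing its history. The proof is in Appendix E.

On a bounded-degree expander, the count per node of red triangles can therefore be estimated to constant error with $O(\log n)$ bits and $O(\sqrt n\log n)$ steps. By Theorem 2, an unsteered walk with the same memory and one pass needs $n/\mathrm{polylog}(n)$ steps.

## VI. Conclusion

For bounded-degree two-layer networks, we have determined the error of restricted random walk estimation in terms of steps, memory and passes, up to factors polynomial in the mixing time. The answer depends on the graphlet only through its order. Order one needs only a few counters. Every higher order needs polynomially many bits or passes once the walk is polynomially shorter than $n$. Steering removes this cost at order two.

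The results are theoretical, and their constants grow quickly with $k$ and $\Delta$. We leave open the tradeoff for heavy-tailed degrees, and whether steering helps at order three.

## Appendix

### A: Error Bound

Each node lies in at most $C$ connected $k$-sets, so $f_H\le C$. Since $\varepsilon_c\ge T^{-1/2}$, the output $0$ proves Theorem 1 when $T<cm$. Assume now that $T\ge cm$.

*Correctness.* Consider a nonzero term of (3). The view at $\varphi(r_j)$ shows all edges incident to $\varphi(H_j)$. By the ordering of the pieces, for $j\ge2$ this view shares a name with the view at an earlier root. By induction, all the roots are stored in the pass that handles the seed $\varphi(r_1)$. Their views determine every pair of nodes in the image of $\varphi$, because only $z$ can lie outside the pieces. Since (3) is linear in $w_1$, the contributions of the passes add up to (3).

*Memory.* A view shares a name with at most $D^2$ views. So at most $(1+D^2)^cs$ views are stored, each taking $O(\log n)$ bits. Arithmetic with $O(\log n)$ bits makes the rounding error negligible.

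*Variance.* By (1), the samples are within total variation $Tn^{-3}$ of independent samples from $\pi$, so we analyze the latter. The vectors $w_j$ are then independent with all means equal to $1$. Their covariance matrices satisfy
$$\Sigma_j=L_j^{-1}\big(\mathrm{diag}(1/\pi)-\mathbf 1\mathbf 1^{\top}\big)\preceq(\Delta n/L_j)\,I .$$
For nonempty $A\subseteq\{1,\dots,c\}$, let $F_A(v_A)$ be the number of embeddings with $\varphi(r_j)=v_j$ for all $j\in A$, divided by $|\mathrm{Aut}(H)|$. Then $F_A\le C$ and $\sum_{v_A}F_A(v_A)=|C_H|$. Expanding (3) in the centered variables $w_j-1$ gives orthogonal terms indexed by $A$. Since $L_j\le n$,
$$\mathrm{Var}(n\hat f_H)=\sum_{A\ne\emptyset}\Big\langle F_A,\Big(\bigotimes_{j\in A}\Sigma_j\Big)F_A\Big\rangle\le C\,|C_H|\prod_{j=1}^c\frac n{L_j}.$$
We have $L_j\ge T/(Cm)$ for $j\ge2$, and also for $j=1$ when $c=1$. Otherwise $L_1\ge\min(PS,T)/(Cm)$. Hence $\mathrm{Var}(\hat f_H)\le Cm^c\varepsilon_c^2$, and Chebyshev's inequality proves Theorem 1. ∎

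### B: Communication Bound

We prove Lemma 1. The probability of a transcript, given the inputs, is a product of one factor per player.

**Step 1: Orthogonality.** By this factorization, $x=(x_i)_i$ and $y=(y_i)_i$ are independent given $\Pi$. Consequently the projections
$$\mathcal A_i=\mathbb E[\,\cdot\mid\Pi,x_{<i},y],\qquad\mathcal B_i=\mathbb E[\,\cdot\mid\Pi,x,y_{>i}]$$
commute. Put $t_i=(I-\mathcal A_i)(I-\mathcal B_i)G_i$. This is a function of $(\Pi,x_{\le i},y_{\ge i})$, and $\mathcal A_it_i=\mathcal B_it_i=0$. In particular $\mathbb E[t_i\mid\Pi]=0$.

For $j<i$, both $G_j$ and $t_j$ are functions of $(\Pi,x_{<i},y)$, so they are orthogonal to $t_i$. For $j>i$, the variable $G_j$ is a function of $(x,y_{>i})$, so it too is orthogonal to $t_i$. Finally, $\mathbb E[G_iG_j]=0$ for $i\ne j$ by independence. The differences $G_i-t_i$ are therefore pairwise orthogonal, and
$$\Big\|\mathbb E\Big[\sum_iG_i\,\Big|\,\Pi\Big]\Big\|_2^2\le\sum_i\|G_i-t_i\|_2^2\le\sum_i\big(\|\mathcal A_iG_i\|_2^2+\|\mathcal B_iG_i\|_2^2\big).\tag{4}$$
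We bound the terms with $\mathcal A_i$. Those with $\mathcal B_i$ are symmetric, with the order of the indices $i$ reversed.

**Step 2: One term.** Conditional independence gives $\mathcal A_iG_i=\mathbb E[G_i\mid\Pi,V_{<i},y_i]$. Fix $V_{<i}$, and let $q_v$ be the law of $\Pi$ given $V_i=v$. Write $h(q,q')=\|\sqrt q-\sqrt{q'}\|_2$, and recall that $h^2\le2$ and $h(q,q')^2\le\mathrm{KL}(q\|q')$.

Fix $y_i=y'$, and put $\bar q=\sum_{x'}\Pr(x')q_{x'y'}$, where $x'$ ranges over the values of $x_i$. Since $\mathbb E[G_i\mid y_i]=0$, at a transcript $\omega$ we have
$$\mathcal A_iG_i=\frac1{\bar q(\omega)}\sum_{x'}\Pr(x')\,G_i(x',y')\big(q_{x'y'}(\omega)-q_{\emptyset y'}(\omega)\big).$$
Also $q_{\emptyset y'}\le2\bar q$, and so $\sum_{x'}\Pr(x')(\sqrt{q_{x'y'}}+\sqrt{q_{\emptyset y'}})^2\le6\bar q$. Factor the difference of squares, apply Cauchy–Schwarz and sum over $\omega$. This gives
$$\|\mathcal A_iG_i\|_2^2\le6\,\mathbb E\big[G_i^2\,h(q_{x_iy_i},q_{\emptyset y_i})^2\big].\tag{5}$$

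The laws $q_v$ still factor over the players. Thus $q_{v\cup v'}\,q_\emptyset=q_v\,q_{v'}$ whenever $v$ and $v'$ are nonempty on disjoint sets of players. It follows that
$$h(q_{v\cup v'},q_\emptyset)=h(q_v,q_{v'})\le h(q_v,q_\emptyset)+h(q_{v'},q_\emptyset).$$
Let $h_{i,b}=h(q_v,q_\emptyset)$, where $v$ equals $V_{i,b}$ at position $b$ and is empty elsewhere. By induction and the triangle inequality, the distance in (5) is at most $2\sum_bh_{i,b}$. At most $\beta_i$ terms of this sum are nonzero, and $h_{i,b}$ depends only on $(V_{<i},V_{i,b})$. Therefore
$$\|\mathcal A_iG_i\|_2^2\le24\sum_b\mathbb E[\beta_iG_i^2h_{i,b}^2]\le24\,\Gamma\sum_b\mathbb E[n_{i,b}^2h_{i,b}^2].\tag{6}$$

**Step 3: Information.** Keep $V_{<i}$ fixed and let $q^*=\mathbb E\,q_{V_i}$. The entries other than $b$ are all empty with probability at least $1/2$. Hence
$$\sum_b\mathbb E\,h_{i,b}^2\le2\,\mathbb E\,h(q_{V_i},q_\emptyset)^2\le4\,\mathbb E\,h(q_{V_i},q^*)^2+4\,h(q_\emptyset,q^*)^2\le12\,\mathbb E\,h(q_{V_i},q^*)^2 .$$
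After averaging over $V_{<i}$, the right side is at most $12\,I(V_i;\Pi\mid V_{<i})$. The chain rule gives $\sum_{i,b}\mathbb E\,h_{i,b}^2\le12s$. Substitute
$$n_{i,b}^2h_{i,b}^2\le R^2h_{i,b}^2+2n_{i,b}^2\mathbf 1\{n_{i,b}>R\}$$
into (6), sum over $i$, and use (4). ∎

### C: Independent Probes

We prove Proposition 1. Fix the random bits of the algorithm, and let $\Phi\in\{0,1\}$ be its output.

**Step 1: Removing the hidden states.** An *element* $u=(t,\tau)$ consists of a slot and a probe. Write $\nu_u=\nu(\tau)$, and call $u$ *present* if $\tau$ occurs in slot $t$. Define
$$e_u=1\ \text{ if $u$ is present},\qquad e_u=1-\exp(\nu_u)\ \text{ otherwise}.$$
These variables are independent, with mean zero and variance $\exp(\nu_u)-1\le2\nu_u$.

For a set $W$ of elements, let $F_i(W)$ indicate that $W$ touches at least $c$ items of group $i$. Evaluate the multilinear extension of $F_i$ at $(e_u)_u$:
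$$g_i=\sum_W\hat F_i(W)\,e^W,\qquad e^W=\prod_{u\in W}e_u,\qquad\hat F_i(W)=\sum_{W'\subseteq W}(-1)^{|W\setminus W'|}F_i(W').$$
We have $|\hat F_i(W)|\le2^{|W|}$. This coefficient vanishes unless $F_i(W)=1$ and every element of $W$ touches group $i$.

If the present elements touch at least $c$ items of group $i$, then $g_i=1$. Indeed, by monotonicity, $F_i$ is identically $1$ once those coordinates are set to $1$, and so is its extension.

Let $\mathbb E^{(i)}$ denote expectation when $\xi_i\sim\mu_0$ and all other states have law $\mu_\theta$. When $g_i\ne1$, the stream shows fewer than $c$ items of group $i$. So (A1) gives $\mathbb E^{(i)}[\Phi\,\chi(\xi_i)(1-g_i)]=0$, and
$$\frac{d}{d\theta}\mathbb E_\theta\Phi=\sum_i\mathbb E^{(i)}[\Phi\,\chi(\xi_i)]=\mathbb E_\theta[\Phi U],\qquad U=\sum_iz_ig_i,\quad z_i=\frac{\chi(\xi_i)}{1+\theta\chi(\xi_i)}.$$
Now condition on all the states. The $z_i$ become constants in $[-2,2]$, and the algorithm becomes a streaming algorithm on the probes alone. It suffices to prove
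$$|\mathbb E[\Phi U]|\le CK\log^2(LK)\sqrt{Mp^{c-1}}.\tag{7}$$

**Step 2: Terms bounded by their norm.** The monomials $e^W$ are orthogonal, and each occurs in at most $K$ of the $g_i$. Hence any collection of terms $(i,W)$ of $U$ has squared norm at most
$$4K\sum_{(i,W)}\prod_{u\in W}8\nu_u.\tag{8}$$
Let $\lambda=8LK/N\le1/2$. By (A2), the products over $j$-element sets touching a given group sum to at most $\lambda^j$. We use (8) three times.

- The terms with $|W|<c$ contribute at most $CK\cdot L^{c-1}K^cN^{1-c}\le CK^2p^{c-1}$, by (A3).
- The terms with $|W|\ge c$ contribute at most $8KN\lambda^c\le CK^2Lp^{c-1}$.
- For $c\ge2$, the terms with $|W|\ge c$ and two elements in one slot contribute at most $8KN\cdot L(8K/N)^2\lambda^{c-2}\le CK^2p^{c-1}$.

The first two bounds prove (7) when $M=L$. So assume $c\ge2$ and $M=PS$. By the first and third bounds, we may discard all terms except those with at least $c$ elements in distinct slots.

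**Step 3: Time scales.** At level $j\le\log_2L$, divide the slots into $B=2^j$ equal consecutive blocks. Two blocks are *siblings* if together they form a block of level $j-1$. Assign each remaining $W$ to the first level at which its elements lie in distinct blocks. At that level, two of its elements lie in sibling blocks. Let $U_j$ be the sum of the terms assigned to level $j$.

Fix $j$. Independently of the stream, give each element an *owner*, chosen uniformly among the groups that it touches, if there are any. Also assign each block to one of two teams by a fair coin. All these choices are independent.

Keep the term $(i,W)$ if $i$ owns all of $W$ and $W$ meets both teams. This has probability at least $K^{-|W|}/2$. Divide each kept term by its probability of being kept, and let $G_i$ be the sum of the resulting terms of group $i$. Then $U_j$ is the average of $\sum_iG_i$ over these choices. The coefficient of $e^W$ in $G_i$ is at most $4(2K)^{|W|}$ in absolute value.

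Fix the owners and the teams. Let $V_{i,b}$ record the multiplicities of the elements of block $b$ owned by $i$. Let $n_{i,b}$ be their total, with $V_{i,b}=\emptyset$ when $n_{i,b}=0$. The $V_{i,b}$ are independent. Each $n_{i,b}$ is Poisson with mean at most $\delta:=LK/(BN)$, and so $\Pr(\beta_i>0)\le B\delta\le1/2$.

Treat the blocks as players. The unowned elements and the order within slots are private randomness. Let $\Pi$ list the memory at the end of each block in each pass. This transcript has $s=PSB$ bits and determines $\Phi$. Every monomial of $G_i$ meets both teams, so $G_i$ is centered as Lemma 1 requires.

**Step 4: The conditional moment.** Fix $i$ and drop it from the notation. Put $Y_b=2K\sum_u|e_u|$, summed over the elements of block $b$ owned by $i$. Then $Y_b\le2K(n_b+2\delta)$, and
$$|G|\le4\sum_{E\in\mathcal E}\prod_{b\in E}Y_b,$$
where $\mathcal E$ consists of the sets of at least $c$ blocks that contain two siblings.

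Let $\gamma_b=2$ if $n_b\ge1$, and $\gamma_b=1$ otherwise, so that $\beta\le\prod_b\gamma_b$. With $a=80K^2\delta$, the Poisson moments give
$$\mathbb E\gamma_b\le1+\delta,\qquad\mathbb E[\gamma_bY_b]\le a,\qquad\mathbb E[\gamma_bY_b^2]\le a.$$
Set $\rho=2aB=160p\le1/2$. Condition on a nonempty $V_b$, in which case $Y_b\le6Kn_b$. Expanding the square and using independence across blocks,
$$\mathbb E[\beta G^2\mid V_b]\le CK^2n_b^2\sum_{E,E'\in\mathcal E}a^{|(E\cup E')\setminus\{b\}|}\le CK^2n_b^2\sum_{E\in\mathcal E}(2a)^{|E\setminus\{b\}|}.$$
The second inequality sums over all sets $E'$ and uses $(1+a)^B\le C$.

In the last sum, the sets containing both $b$ and its sibling contribute at most $2a\cdot2\rho^{c-2}$. The sets containing another sibling pair contribute at most $B(2a)^2\cdot4\rho^{\max(c-3,0)}$. The total is at most $6\rho^{c-1}/B$. So Lemma 1 applies with
$$\Gamma=CK^2p^{c-1}/B .$$
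Take $R=\lceil\log_2(LK)\rceil$. The tail term in Lemma 1 is at most $NB\delta\sum_{r>R}r^2/r!\le CLK\,2^{-R}\le C$. Hence
$$\Big|\mathbb E\Big[\Phi\sum_iG_i\Big]\Big|\le\Big\|\mathbb E\Big[\sum_iG_i\,\Big|\,\Pi\Big]\Big\|_2\le CKR\sqrt{PS\,p^{c-1}}.$$
Averaging over owners and teams, and summing over the $\log_2L$ levels, proves (7). Integrating in $\theta$ completes the proof. ∎

### D: Lower Bound for the Walk

**Proof of Lemma 2.** Let $\eta(v)$ be the probability that the walk from $v$ visits $Z$ at one of the times $0,\dots,m$. Its mean under $\pi$ is at most $1/32$. So the set $O=\{v:\eta(v)\le1/16\}$ has $\pi(O)\ge1/2$.

Consider a walk of $2m$ steps from $u$. By (1), it meets $Z$ in its first half and ends at $v$ with probability at most $2\eta(u)\pi(v)$. By (1) and reversibility, it meets $Z$ in its second half and ends at $v$ with probability at most $2\eta(v)\pi(v)$. Thus, for $u,v\in O$,
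$$\Pr\nolimits_u(\text{the walk avoids }Z\text{ and ends at }v)\ge\pi(v)\big(\tfrac12-\tfrac18-\tfrac18\big)=\tfrac14\pi(v).\tag{9}$$

Start the walk from $\pi(\cdot\mid O)$ and generate it in epochs of $2m$ steps. If an epoch starts in $O$, declare it a *link* with probability $\pi(O)/4$. For a link, draw the endpoint from $\pi(\cdot\mid O)$, and draw the path conditioned on its endpoints and on avoiding $Z$. Otherwise draw the epoch from the remaining part of its law, which is nonnegative by (9).

The stretches before the first link and between consecutive links are the tours. They are independent and identically distributed, since each starts afresh from $\pi(\cdot\mid O)$. Given the tours, the links are independent and depend only on their endpoints.

From any node, the second of the next two epochs is a link with probability at least $1/32$. So a tour has more than $C\log n$ epochs with probability at most $n^{-3}$. Replace such a tour by a fixed single node of $O$. All tours now have at most $Cm^2$ steps.

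The starting law is at most $2\pi$ pointwise, and the walk preserves this bound. A union bound over the steps gives Property 1.

For Property 2, after $m$ steps the walk is within $n^{-3}$ of stationarity. The first $T+1$ tours supply enough steps. One of them is replaced with probability at most $(T+1)n^{-3}$, and fewer than $T+1$ are drawn with probability at most $e^{-m}$. ∎

**Proof of Theorem 2.**

*The networks.* Let $H$ have $c'$ blue components. By richness and bounded degree, we can greedily choose $\kappa n$ induced copies of each, all disjoint and with no blue edges between them. These copies are the items. Divide them into $J=\lceil Cm\rceil$ classes, each with $N=\lfloor\kappa n/J\rfloor$ copies of every component.

A node *touches* an item if it is within blue distance $k$ of it. For a given class, let $Z$ be the set of nodes touching its items. If the constant in $J$ is large, $Z$ satisfies the hypothesis of Lemma 2. Take the resulting tours as probes, where a tour touches the items touched by its nodes.

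Form $N$ groups within the class, each containing one copy of every component. Condition (A2) holds with $K=Cm^2$ for any such grouping. Under a uniformly random grouping, $c$ given items of different components fall in one group with probability $N^{1-c}$. Any $c-1$ probes touch at most $(c-1)K$ items. So, after enlarging $K$ by a constant factor, some grouping satisfies (A3). Fix such a grouping in each class.

Each group has $k$ nodes, and its state is a red graph on them. There are no other red edges. Let $\mu_0$ be uniform on these graphs. Let $\chi=1$ if the number of red edges has the same parity as in $H$, and $\chi=-1$ otherwise. The content of an item is the set of red edges incident to it.

Any $c-1$ items leave some pair of nodes undetermined. If $H$ has a blue-isolated node, then $c'=c+1$ and at least two items remain. Otherwise at least one item remains, and it has two or more nodes. This proves (A1).

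*Indistinguishability.* Change the law from $\mu_0$ to $\mu_\theta$ one class at a time, conditioning on the states of the other classes. Let $L$ be the least power of two that is at least $4(T+m)$.

By Lemma 2, a probe algorithm can simulate the estimator. It generates the links from its read-only random bits, so they are the same in every pass. The views along a link do not depend on the states of this class. The simulation needs $O(\log n)$ extra bits for counters and for the last node visited.

Here $p=K^3L/N\le Cm^8T/n\le1/320$. Apply Proposition 1 and sum over the $J$ classes. The acceptance probability of any test based on the estimator changes by at most
$$m^{C_1}\theta/\varepsilon_c+2J(2n^{-2}+e^{-m})$$
for a constant $C_1$. With $\theta=\min\{1/2,\;m^{-C_1-1}\varepsilon_c\}$, this is $o(1)$. We take the exponent in the hypothesis $T\le n/m^C$ to be at least $2C_1+4$. Since $\varepsilon_c\ge T^{-1/2}$, this ensures $\theta\ge m/\sqrt n$.

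*Separation.* A $k$-set that is not a group contains no group entirely. The law of the network it induces is therefore independent of $\theta$. A group induces $H$ only when $\chi=1$, and it does so under $\mu_0$ with probability at least $2^{-\binom k2}$. Hence
$$\mathbb E_\theta f_H-\mathbb E_0f_H\ge\theta\,2^{-\binom k2}JN/n\ge\kappa_1\theta$$
for a constant $\kappa_1>0$.

Changing one state changes $|C_H|$ by at most $C$. By the Efron–Stein inequality, $f_H$ has standard deviation $O(n^{-1/2})=o(\theta)$ under both laws. An estimator with error $\kappa_1\theta/4$ would thus identify the law with probability at least $2/3-o(1)$ in each case. This contradicts indistinguishability. ∎

**Proof of Corollary 1.** The blue layer is connected, so there are at least $n/k$ blue-connected $k$-sets. For the upper bound, run Algorithm 1 for all $k$-node graphlets in parallel and normalize. Every order is at most $k-1$, and $\varepsilon_c\le\varepsilon_{k-1}$ for $c\le k-1$.

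For the lower bound, use the construction above with $H$ the red $k$-clique without blue edges, for which richness is automatic. Put $b_0=2^{-\binom k2}JN$. Then $\mathbb E_\theta|C_H|=b_0(1+\theta)$.

The expected number of connected $k$-sets has the form $A+\theta A'$, where $A'$ is $b_0$ times the sum of $\chi$ over the connected graphs on a group. The groups contribute at least $A'$ to $A$, and the blue-connected sets contribute at least $n/k$. So $A-A'\ge n/k$. The ratio of the two expectations therefore increases by
$$\frac{b_0\,\theta\,(A-A')}{A\,(A+\theta A')}\ge\kappa\theta .$$
Both counts have variance $O(n)$, so $d_H$ deviates from this ratio by $o(\theta)$ with probability $1-o(1)$. The testing argument of Theorem 2 applies. ∎

### E: Steered Crawler

We prove Theorem 3. A *sample* is a pair $(v,\sigma)\in\mathcal V\times\{1,\dots,D\}$. Its *key* is the $\sigma$-th name in the view at $v$. If the view has fewer than $\sigma$ names, the key is the pair $(v,\sigma)$ itself. Each key belongs to at most $D$ samples. So the number $\Lambda$ of ordered pairs of samples with equal keys lies between $nD$ and $nD^2$.

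*One round.* Use a fresh random hash that maps each key to independent random bits. From a key, the crawler returns to its starting node, walks $m$ steps using those bits, and uses further bits to choose $\sigma$. This produces a sample and hence a new key. Iterate from a special initial key that belongs to no sample.

Until a key repeats, the samples are independent. By (1) each is within total variation $n^{-3}$ of uniform, so we may treat them as uniform at a total cost of $o(1)$ over all rounds. Floyd's cycle-finding method stores $O(1)$ keys and recovers the two samples that give the first repeated key. If this repetition occurs at sample $t$, it uses $O(t)$ evaluations.

Let $Z_j$ be the probability that $j$ independent samples have distinct keys. There are at most $nD$ keys, so $Z_j\le\exp(-j(j-1)/(2nD))$. In particular $\mathbb E\,t=O(\sqrt n)$.

*The colliding pair.* Fix an ordered pair of samples with a common key. It is the output of the round with probability
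$$(nD)^{-2}\sum_{t\ge2}(t-1)\Pr(\text{$t-2$ samples have distinct keys, none equal to this key}).$$
Every key has probability at most $1/n$. Dropping the last condition therefore increases the sum by at most $n^{-1}\sum_{t\ge3}t^2Z_{t-3}=O(\sqrt n)$. The resulting sum $\sum_t(t-1)Z_{t-2}$ does not depend on the pair. It is at least $(nD)^2/\Lambda\ge n$, because the output probabilities add up to one. So the output is uniform on the $\Lambda$ pairs, up to a factor $1\pm O(n^{-1/2})$.

*The estimate.* Suppose that the output samples have nodes $u$ and $v$. If their common key is a name, let $Y$ be the number of induced embeddings of $H$ with $\varphi(r_1)=u$ and $\varphi(r_2)=v$, divided by the number of names shared by the two views. Otherwise let $Y=0$. Let $Y'$ indicate that the two samples are identical. Both variables are bounded and can be computed from the two views.

The two root views of any embedding share a name. So the sums of $Y$ and $Y'$ over the $\Lambda$ pairs are $|\mathrm{Aut}(H)|\,|C_H|$ and $nD$, respectively. Hence
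$$f_H=\frac{D}{|\mathrm{Aut}(H)|}\cdot\frac{\mathbb E\,Y}{\mathbb E\,Y'}+O(n^{-1/2}),\qquad\mathbb E\,Y'\ge\frac1{2D}.$$
Averaging $Y$ and $Y'$ over $C/\varepsilon^2$ independent rounds gives error $\varepsilon$ with probability at least $2/3$. The crawler uses $O(\log n)$ bits and $O(m\sqrt n/\varepsilon^2)$ steps in expectation. ∎
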